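# Greed is Fine: a Short Proof of Consistency for Non-linear OMP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Dupé's consistency theorem for Orthogonal Matching Pursuit (OMP) applied to a perturbed non-linear operator on a Hilbert space. The proof uses only the restricted diagonal deviation property and the triangle inequality. It needs no auxiliary lemma and no case analysis, and it keeps the original constants, which we show are optimal. The same argument handles weak selection and inexact steps, where it corrects the earlier statements.

## 1. Introduction

A greedy selection method is consistent when it selects only features of the true model. For linear OMP, Tropp (2004) obtained consistency without noise from the *exact recovery condition*, and Zhang (2009) treated noisy least squares regression. Guarantees under coherence assumptions were given by Donoho et al. (2006), Ben-Haim et al. (2010) and Cai & Wang (2011).

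Dupé (2015) extended OMP to the search for sparse zeros of non-linear operators and introduced the *restricted diagonal deviation property* (RDDP) for its analysis. The main result of that paper, Theorem 6, says that OMP run on a perturbed operator selects no wrong index and has a controlled error when it stops. To our knowledge, the original proof is the only one in the literature.

**Main results** We prove this theorem in full, including infinite dimension and infinite support, directly from the definition of the RDDP (Theorem 3). We also treat weak and inexact steps together (Theorem 4).

**Motivations** The original proof uses five lemmas and an induction with four cases. Most of this work comes from comparing the iterate with a restricted zero of the *perturbed* operator. We compare it with the zero of the *unperturbed* operator. The residual $u$ is then close to a vector $v$ that lives on the true support. If the largest coordinate of $u$ lies outside that support, then $v$ is at most twice as large as $u-v$. This observation gives the stopping threshold at once.

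**Outline of the paper** Section 2 recalls the algorithm and Section 3 contains the proof. Section 4 covers the relaxed versions of the algorithm. Section 5 discusses the constants and the relation to earlier arguments.

**Notations** Throughout, $\mathcal H$ is a separable Hilbert space with orthonormal basis $\{\varphi_i\}_{i\in\mathcal I}$. We write $x_i=\langle x,\varphi_i\rangle$, $\operatorname{supp}(x)=\{i: x_i\ne0\}$ and $\|x\|_\infty=\sup_i|x_i|$, which is finite. The vector $x_{|\mathcal S}$ agrees with $x$ on $\mathcal S$ and vanishes elsewhere. We say that $x$ is *supported in* $\mathcal S$ if $\operatorname{supp}(x)\subseteq\mathcal S$.

## 2. Non-linear orthogonal matching pursuit

Let $\mathbf T:\mathcal H\to\mathcal H$ be a possibly non-linear operator. The target problem is

$$\min_{x\in\mathcal H}\ \operatorname{card}\operatorname{supp}(x)\quad\text{s.t.}\quad \mathbf T(x)=0. \tag{P}$$

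Only $\mathbf U=\mathbf T+e$ is available, where $\|e(x)\|_\infty\le\rho$ for all $x$. The corresponding relaxed problem is

$$\min_{x\in\mathcal H}\ \operatorname{card}\operatorname{supp}(x)\quad\text{s.t.}\quad \mathbf U(x)_{|\operatorname{supp}(x)}=0,\quad \|\mathbf U(x)\|_\infty\le\varepsilon. \tag{Q}$$

**Algorithm 1** (Dupé, 2015). Start from $x^0=0$ and $\mathcal S^0=\emptyset$. For $k=0,\dots,k_{\max}$:

1. *Selection.* Choose $j\notin\mathcal S^k$ maximizing $|\mathbf U(x^k)_j|$.
2. *Test.* If $|\mathbf U(x^k)_j|\le\varepsilon$, or if no index was left to choose, stop and return $x^k$ and $\mathcal S^k$.
3. *Update.* Put $\mathcal S^{k+1}=\mathcal S^k\cup\{j\}$. Take $x^{k+1}$ supported in $\mathcal S^{k+1}$ with $\mathbf U(x^{k+1})_{|\mathcal S^{k+1}}=0$.

**Well-definedness and stopping** As in the original theorem, the statements concern a run whose updates have been carried out, and "stops" refers to the test in step 2. Section 5.2 explains why both conventions are necessary.

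## 3. Consistency results

### 3.1. Restricted diagonal deviation property

**Definition 1** (Dupé, 2015). *An operator $\mathbf A$ has the RDDP on $\mathcal O\subseteq\mathcal I$ with constant $\alpha>0$ if, for all $x,y$ supported in $\mathcal O$, there is a diagonal operator $\mathbf D_{xy}$ such that $\|\mathbf D_{xy}z\|_\infty\ge\|z\|_\infty$ for all $z\in\mathcal H$ and*

$$\|\mathbf A(x)-\mathbf A(y)-\mathbf D_{xy}(x-y)\|_\infty\le\alpha\|x-y\|_\infty .$$

### 3.2. Non-noisy case

The unperturbed result (Dupé, 2015, Theorem 5) needs no separate argument. We deduce it at the end of Section 3.3.

**Corollary 2.** *Let $\mathbf T(\hat x)=0$, and let $\mathbf T$ have the RDDP on $\mathcal O=\operatorname{supp}(\hat x)$ with $\alpha<1/2$. Then Algorithm 1, run on $\mathbf T$ with $\varepsilon=0$, adds only indices of $\mathcal O$. If $\mathcal O$ is finite and $k_{\max}\ge\operatorname{card}\mathcal O$, it returns $\hat x$.*

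### 3.3. Noisy case

The next statement contains Theorem 6 of Dupé (2015). That theorem takes $\hat x$ optimal for (P), takes $\tilde x$ optimal for (Q) with support $\mathcal O$, and requires a strict inequality on $\varepsilon$. Neither optimality nor strictness is needed.

**Theorem 3.** *Let $\mathbf T(\hat x)=0$ and $\mathcal O=\operatorname{supp}(\hat x)$. Let $\mathbf U=\mathbf T+e$ with $\|e(x)\|_\infty\le\rho$ for all $x$, and let $\tilde x$ be supported in $\mathcal O$ with $\mathbf U(\tilde x)_{|\mathcal O}=0$. Suppose that $\mathbf U$ has the RDDP on $\mathcal O$ with $\alpha<1/2$, and that*

$$\varepsilon\ge\frac{\rho}{1-2\alpha}.$$

*If Algorithm 1 stops at iteration $k$, then*

**(C1)** $\mathcal S^k\subseteq\mathcal O$,

**(C2)** $\|x^k-\tilde x\|_\infty\le\dfrac{\varepsilon}{1-\alpha}$,

**(C3)** $\|\hat x-\tilde x\|_\infty\le\dfrac{\rho}{1-\alpha}$.

*Proof.* Note that $\|\mathbf U(\hat x)\|_\infty=\|e(\hat x)\|_\infty\le\rho$. For $x,y$ supported in $\mathcal O$, the vector $v=\mathbf D_{xy}(x-y)$ is supported in $\mathcal O$, and Definition 1 gives

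$$\|x-y\|_\infty\le\|v\|_\infty,\qquad \|\mathbf U(x)-\mathbf U(y)-v\|_\infty\le\alpha\|v\|_\infty. \tag{1}$$

*(C1).* Suppose that $\mathcal S^\ell\subseteq\mathcal O$ and that iteration $\ell$ selects $j\notin\mathcal O$. Put $u=\mathbf U(x^\ell)$, take $v$ for the pair $(x^\ell,\hat x)$, and let $r=\|u-v\|_\infty$. Since $u$ vanishes on $\mathcal S^\ell$ and $v_j=0$, the greedy choice gives $\|u\|_\infty=|u_j|\le r$. Hence $\|v\|_\infty\le2r$, and (1) yields

$$r\le2\alpha r+\rho .$$

Thus $|u_j|\le r\le\rho/(1-2\alpha)\le\varepsilon$, and the algorithm stops without adding $j$. As $\mathcal S^0=\emptyset$, no index outside $\mathcal O$ is ever added.

*(C2) and (C3).* Let $x$ be supported in $\mathcal O$ and take $v$ for the pair $(x,\tilde x)$. Restricting (1) to $\mathcal O$, where $\mathbf U(\tilde x)$ vanishes, gives $\|v\|_\infty\le\|\mathbf U(x)\|_\infty+\alpha\|v\|_\infty$. Therefore

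$$\|x-\tilde x\|_\infty\le\|v\|_\infty\le\frac{\|\mathbf U(x)\|_\infty}{1-\alpha}. \tag{2}$$

Apply this to $x=x^k$, for which $\|\mathbf U(x^k)\|_\infty\le\varepsilon$ by the update and the test, and then to $x=\hat x$. ∎

The argument for (C1) applies at every iteration, whether or not the run stops.

*Proof of Corollary 2.* Take $\rho=\varepsilon=0$ and $\tilde x=\hat x$. Each update adds a new index of $\mathcal O$. If $\mathcal O$ is finite, the run therefore stops at some $k\le\operatorname{card}\mathcal O$, and (C2) gives $x^k=\hat x$. ∎

## 4. Extensions

### 4.1. Weak selection and inexact updates

Dupé (2015) also considers weak selection in the sense of Temlyakov (2000), and approximate updates. Fix $0<\beta\le1$ and $\tau\ge0$.

**Algorithm 2.** Run Algorithm 1 with two changes:

- The selection may return any $j\notin\mathcal S^k$ with $|\mathbf U(x^k)_j|\ge\beta\sup_{i\notin\mathcal S^k}|\mathbf U(x^k)_i|$.
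- The update may return any $x^{k+1}$ supported in $\mathcal S^{k+1}$ with $\|\mathbf U(x^{k+1})_{|\mathcal S^{k+1}}\|_\infty\le\tau$.

**Theorem 4.** *Let $\hat x,\tilde x,\mathcal O,\mathbf U$ be as in Theorem 3, with $\alpha<\beta/(1+\beta)$ and*

$$\varepsilon\ge\max\left\{\frac{\rho}{1-\alpha-\alpha/\beta},\ \frac{\rho+\alpha\tau}{1-\alpha}\right\}. \tag{3}$$

*If Algorithm 2 stops at iteration $k$, then (C1) and (C3) hold, and*

$$\|x^k-\tilde x\|_\infty\le\frac{\max\{\varepsilon/\beta,\tau\}}{1-\alpha}.$$

*Proof.* Keep the notation used for (C1). We still have $|u_j|\le r$, and now $\|u\|_\infty\le\max\{|u_j|/\beta,\tau\}$. By (1), $r\le\alpha(\|u\|_\infty+r)+\rho$, so

$$(1-\alpha)|u_j|\le\alpha\max\{|u_j|/\beta,\tau\}+\rho .$$

Whichever term attains the maximum, (3) gives $|u_j|\le\varepsilon$. This proves (C1). When the algorithm stops, $\|\mathbf U(x^k)\|_\infty\le\max\{\varepsilon/\beta,\tau\}$, so both error bounds follow from (2). ∎

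### 4.2. Comparison with the earlier extensions

Theorem 11 of Dupé (2015) concerns $\tau=0$. It assumes $\alpha<a\beta/(1+a\beta)$ and $\varepsilon>\rho/((1-a)\alpha)$ for some $0<a<1$. These assumptions imply ours, because

$$1-\alpha-\alpha/\beta>(1-a)(1-\alpha)>(1-a)\alpha .$$

For inexact updates, Theorems 13 and 14 of that paper state (C3) with $\rho+\tau$ in place of $\rho$. Theorem 4 improves this bound.

However, those three theorems keep (C2) unchanged, and the last two put no restriction on $\tau$. Two examples show that this needs correction. In both, $\mathcal H=\mathbb R^2$, $\mathbf U=\mathbf T$, $\tilde x=\hat x$, $\rho=0$, $\varepsilon=1$, $a=1/2$, and $\mathbf D_{xy}$ is the identity.

- *The error bound must depend on $\beta$.* Let $\mathbf T(x)=x-(2,1)$, $\beta=1/2$ and $\alpha=1/10$. The first selection may return $j=2$. The algorithm then stops at $x^0=0$ with error $2>\varepsilon/(1-\alpha)$.
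- *The threshold must depend on $\tau$.* Let $\mathbf T(x)=(x_1-8,\ x_2+(x_1-8)/4)$, so that $\mathcal O=\{1\}$ and $\alpha=1/4$. Take $\beta=1$ and $\tau=6$. The first update may return $x^1=(3,0)$. Then $\mathbf T(x^1)=(-5,-5/4)$, and the wrong index $2$ is added.

## 5. Discussion

### 5.1. The constants are optimal

Let $0<\alpha<1/2$, $\rho>0$ and $c>\rho/(1-\alpha)$. On $\mathbb R^2$, set

$$\mathbf T(x)=\big((1-\alpha)(x_1-c),\ x_2+\alpha(x_1-c)\big),\qquad e=(\rho,-\rho).$$

Then $\hat x=(c,0)$, and $\mathbf U$ has the RDDP on $\mathcal O=\{1\}$ with constant $\alpha$ and $\mathbf D_{xy}$ the identity. Moreover,

$$\tilde x=\Big(c-\frac{\rho}{1-\alpha},\,0\Big),\qquad -\mathbf U(0)=\big((1-\alpha)c-\rho,\ \alpha c+\rho\big).$$

So (C3) is an equality. If $\varepsilon\ge\rho/(1-2\alpha)$ and $c=(\varepsilon+\rho)/(1-\alpha)$, the algorithm stops at $k=0$ and (C2) is also an equality.

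Finally, let $c$ increase to $2\rho/(1-2\alpha)$. The second coordinate of $-\mathbf U(0)$ is strictly the larger one, and it tends to $\rho/(1-2\alpha)$. Hence, for every $\varepsilon<\rho/(1-2\alpha)$, some choice of $c$ violates (C1).

### 5.2. Existence and stopping

Both Theorem 3 and the original theorem take $\tilde x$ and the run as given. Their existence does not follow from the RDDP alone, contrary to Proposition 4 of Dupé (2015). On $\mathbb R$, with $\rho>0$, let $\mathbf U(t)=t-1+\rho$ for $t\ge1$ and $\mathbf U(t)=t-1-\rho$ for $t<1$. All difference quotients are at least $1$, so the RDDP holds for every $\alpha>0$. Yet $\mathbf U$ has no zero.

If a run is cut off by $k_{\max}$, our proof still gives (C1), (C3) and (2). Conclusion (C2) can then fail: take $\mathbf U(x)=x-\hat x$, where $\hat x$ has more than $k_{\max}+1$ coordinates larger than $\varepsilon/(1-\alpha)$.

### 5.3. Links with earlier proofs

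The proof of Dupé (2015) follows Zhang (2009) and Swirszcz et al. (2009). It first bounds $\hat x-\tilde x$, and from this bounds $\mathbf U(\tilde x)$ outside $\mathcal O$. It then compares $\mathbf U(x^k)-\mathbf U(\tilde x)$ inside and outside $\mathcal O$. Finally, it distinguishes cases according to the size of $x^k-\tilde x$, the selected index and the outcome of the test.

Our proof of (C1) replaces this whole chain by the inequality $r\le2\alpha r+\rho$ and never mentions $\tilde x$. Estimate (2) is not new: it is essentially a case of Lemma 2 of Dupé (2015), reproved above. The original proof also passes the RDDP between $\mathbf U$ and $\mathbf T$. We need no such step, since $\mathbf T$ enters only through $\|\mathbf U(\hat x)\|_\infty\le\rho$.

Two ingredients have linear antecedents. Expanding the residual around the true vector is the approach of Donoho et al. (2006) and Ben-Haim et al. (2010), who assume a lower bound on its non-zero coefficients. A factor $2$ obtained from a greedy choice and the triangle inequality is familiar from the analysis of hard thresholding (Blumensath & Davies, 2009).

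## 6. Conclusion

The consistency theorem for non-linear OMP follows from two uses of the RDDP. Comparison with $\hat x$ controls the support, and comparison with $\tilde x$ controls the errors. The resulting constants are optimal, and the same two comparisons cover weak and inexact steps.
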